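\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbf{x}}
\newcommand{\YY}{\mathbf{y}}
\newcommand{\ZZ}{\mathbf{z}}
\newcommand{\PP}{\mathbf{p}}
\newcommand{\QQ}{\mathbf{q}}
\newcommand{\UU}{\mathbf{u}}
\newcommand{\VV}{\mathbf{v}}
\newcommand{\WW}{\mathbf{w}}
\newcommand{\BB}{\mathbf{b}}
\newcommand{\Ad}{\mathbf{A}}
\newcommand{\Kd}{\mathbf{K}}
\newcommand{\Nd}{\mathbf{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\LL}{\boldsymbol{\Lambda}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\trans}{\mathsf{T}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ReLU}{ReLU}

\newtheorem{theorem}{Theorem}
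\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Proving Consistency of Unrolled Parameter-Map Learning\\ using a One-Step Inequality and Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Kofler et al.\ for learning regularization parameter-maps by algorithm unrolling. The theorem says that the training energy built from $T$ primal-dual iterations $\Gamma$-converges to the energy built from exact total variation (TV) reconstructions. We read a run of the algorithm with a nearby parameter-map as an inexact run with the limiting one. An exact step strictly reduces the distance to the set of saddle points, and by compactness this gain outweighs small errors until the iterates are close to that set. The proof needs no convergence rate, no continuity of the solution map and no prior convergence theorem for the algorithm. Injectivity of the forward operator and strong convexity and smoothness of the fidelity term are replaced by uniqueness of the reconstruction. As an application, we obtain consistency for low-dose CT, to which the original theorem does not apply.
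\end{abstract}

\section{Introduction}

In a linear inverse imaging problem one observes
\[
\ZZ=\Ad\XX_{\mathrm{true}}+\mathbf{e},
\]
with a known operator $\Ad$ and unknown noise $\mathbf{e}$, and wants to estimate the image $\XX_{\mathrm{true}}$. Weighted TV regularization, a variant of the model of \cite{ROF}, does so by solving
\begin{equation}\label{eq:tv}
\min_{\XX}\; d(\Ad\XX,\ZZ)+\|\LL\nabla\XX\|_1 .
\end{equation}
The term $d$ measures the misfit to the data, and the parameter-map $\LL$ assigns a non-negative weight to each finite difference. Regularization parameters can be learned from examples by bilevel optimization \cite{KP}, and the lower-level problem can be replaced there by finitely many steps of a solver \cite{Ochs}. Kofler et al.\ \cite{K} let a neural network predict $\LL$ and train it through $T$ iterations of the primal-dual hybrid gradient method (PDHG) \cite{CP}. Their main theorem \cite[Theorem 7]{K} states that the resulting training energies $\Gamma$-converge to the exact bilevel energy as $T\to\infty$.

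The difficulty is that the parameter-map changes with the number of iterations. If $S^T$ denotes the $T$-th iterate and $S^*$ the solution of \eqref{eq:tv}, one has to show that
\begin{equation}\label{eq:diag}
\LL_T\to\LL\quad\Longrightarrow\quad S^T(\XX_0,\ZZ,\LL_T)\to S^*(\ZZ,\LL).
\end{equation}
Convergence for each fixed $\LL$ does not by itself give this. Earlier work relies on estimates that are uniform in the parameter. Franceschi et al.\ \cite{Fr} assume uniform convergence of the iterates and verify it from linear rates of gradient methods. Liu et al.\ \cite{Liu} prove a uniform rate for the fixed-point residual of a modified Krasnoselskii--Mann scheme on a compact set. In \cite{K}, the starting point is the last-iterate bound of Lu and Yang \cite{LY} for the primal-dual gap. Strong convexity and smoothness turn it into an error bound of order $T^{-1/4}$. This is combined with a bound on the saddle points belonging to all the $\LL_T$ and with Lipschitz continuity of $\LL\mapsto S^*(\ZZ,\LL)$. We are not aware of a simpler proof in the literature.

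In this work we dispense with all four of these ingredients by studying problem \eqref{eq:tv} for the limit $\LL$ only. We use that
\begin{itemize}
\item a PDHG step for $\LL$ moves every non-fixed point strictly closer to the compact set of fixed points, and
\item a PDHG step for $\LL_T$ is a step for $\LL$ with an error of order $\|\LL_T-\LL\|_2$.
\end{itemize}
The $T$ errors need not have a small sum. They are harmless because, away from the fixed points, each one is absorbed by the progress made in the same step.

The tools are classical. The one-step inequality is the contraction property of PDHG due to He and Yuan \cite{HY}, which we write in a block-diagonal norm as in Loris and Verhoeven \cite{LV}. It is also the first step towards the bound in \cite{LY}. That a Lyapunov function makes attraction robust to small perturbations is a standard principle in dynamical systems, see Kloeden and Lorenz \cite{KL} and Kellett and Teel \cite{KT}. Our contribution is the observation that these two facts already give \eqref{eq:diag}. We prove both below and import only textbook convex analysis.

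Section \ref{sec:model} fixes the notation, and Section \ref{sec:net} describes the network and its training. Section \ref{sec:cons} contains the proof. Section \ref{sec:app}, which the proof does not use, treats two settings outside the assumptions of \cite{K}, and Section \ref{sec:concl} discusses limitations.

\section{The Variational Regularization Model}\label{sec:model}

\subsection{Notation}
Let $X=\R^n$, $Z=\R^m$, $Y=Z\times\R^{qn}$ and $\cV=X\times Y$. The operators $\Ad:X\to Z$ and $\nabla:X\to\R^{qn}$ are linear, and $\LL\in[0,\infty)^{qn}$ acts by entrywise multiplication. For given data $\ZZ$, problem \eqref{eq:tv} is the minimization of $f_{\LL}(\Kd\XX)$, where
\[
\Kd\XX:=(\Ad\XX,\nabla\XX),\qquad f_{\LL}(\PP,\QQ):=d(\PP,\ZZ)+\|\LL\QQ\|_1 .
\]

\subsection{Facts from Convex Analysis}
We use the following facts from \cite[Sections 23, 24 and 31]{R}. Let $f$ be a real-valued convex function on a Euclidean space, let $f^*$ be its conjugate and let $\sigma>0$. The subdifferential $\partial f$ has compact values. It is monotone, i.e., $\langle\boldsymbol{\xi}-\boldsymbol{\xi}',\YY-\YY'\rangle\ge0$ for $\YY\in\partial f(\boldsymbol{\xi})$ and $\YY'\in\partial f(\boldsymbol{\xi}')$. By the chain rule,
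\begin{equation}\label{eq:opt}
\XX\text{ minimizes }f\circ\Kd\quad\Longleftrightarrow\quad \Kd^\trans\YY=0\text{ for some }\YY\in\partial f(\Kd\XX).
\end{equation}
The proximal map $\prox_{\sigma f^*}(\WW):=\operatorname{argmin}_{\YY}\frac12\|\YY-\WW\|_2^2+\sigma f^*(\YY)$ is continuous, and
\begin{equation}\label{eq:prox}
\YY=\prox_{\sigma f^*}(\WW)\quad\Longleftrightarrow\quad \YY\in\partial f\big((\WW-\YY)/\sigma\big).
\end{equation}

\section{The Unrolled Network}\label{sec:net}

\subsection{The Primal-Dual Iteration}
Fix step sizes $\sigma,\tau>0$. Starting from $\bar\XX_0=\XX_0$ and $\YY_0=0$, the scheme \cite[Algorithm 1]{K} computes
\[
\YY_{k+1}=\prox_{\sigma f_{\LL}^*}(\YY_k+\sigma\Kd\bar\XX_k),\qquad
\XX_{k+1}=\XX_k-\tau\Kd^\trans\YY_{k+1},\qquad
\bar\XX_{k+1}=2\XX_{k+1}-\XX_k,
\]
and returns $S^T(\XX_0,\ZZ,\LL):=\XX_T$. We have $\bar\XX_k=\XX_k-\tau\Kd^\trans\YY_k$ for every $k\ge0$. The pairs $(\XX_k,\YY_k)$ therefore form an orbit of the continuous map $F_{\LL}:\cV\to\cV$, $(\XX,\YY)\mapsto(\XX^+,\YY^+)$, given by
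\begin{equation}\label{eq:F}
\YY^+=\prox_{\sigma f_{\LL}^*}\big(\YY+\sigma\Kd(\XX-\tau\Kd^\trans\YY)\big),\qquad \XX^+=\XX-\tau\Kd^\trans\YY^+ .
\end{equation}

\begin{remark}\label{rem:clip}
The conjugate of $\QQ\mapsto\|\LL\QQ\|_1$ is the indicator function of the box $\prod_j[-\LL_j,\LL_j]$. Hence $\LL$ enters \eqref{eq:F} only through the projection $\clip_{\LL}$ onto this box, which is the $\QQ$-component of the proximal map. Since $\|\clip_{\LL'}(\QQ)-\clip_{\LL}(\QQ)\|_2\le\|\LL'-\LL\|_2$ for all $\QQ$, we have $F_{\LL'}\to F_{\LL}$ uniformly on $\cV$ as $\LL'\to\LL$.
\end{remark}

\subsection{Training Energies}
Fix training data $(\ZZ_i,\XX_0^i,\XX_{\mathrm{true}}^i)_{i=1}^M$. A network with weights $\Theta\in\R^\ell$ produces the parameter-maps $\LL_\Theta^i:=\mathrm{NET}_\Theta(\XX_0^i)$. For a loss $l$ and a penalty $r$ on the weights, the unrolled and the exact energies are
\begin{align*}
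\cL^T(\Theta)&:=\frac1M\sum_{i=1}^M l\big(S^T(\XX_0^i,\ZZ_i,\LL_\Theta^i),\XX_{\mathrm{true}}^i\big)+r(\Theta),\\
\cL^*(\Theta)&:=\frac1M\sum_{i=1}^M l\big(S^*(\ZZ_i,\LL_\Theta^i),\XX_{\mathrm{true}}^i\big)+r(\Theta).
\end{align*}

\section{Consistency Analysis}\label{sec:cons}

\begin{assumption}\label{ass}
For $i=1,\dots,M$ we require the following.
\begin{enumerate}[label=(\roman*)]
\item The function $d(\cdot,\ZZ_i):Z\to\R$ is convex, and for each $\Theta$ problem \eqref{eq:tv} with $\ZZ=\ZZ_i$ and $\LL=\LL_\Theta^i$ has exactly one solution.
\item The matrix $\Nd:=\frac1\sigma\Id-\tau\Kd\Kd^\trans$ is positive definite, i.e., $\sigma\tau\|\Kd\|^2<1$.
\item The maps $\Theta\mapsto\LL_\Theta^i$ and $l:X\times X\to\R$ are continuous, and $r:\R^\ell\to\R\cup\{+\infty\}$ is proper and lower semicontinuous.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
These conditions follow from \cite[Assumption 4]{K}. There $\Ad$ is injective and $d(\cdot,\ZZ)$ is smooth and strongly convex, so the objective in \eqref{eq:tv} is continuous and strongly convex, which gives (i). The step size condition there is positive definiteness of $\left(\begin{smallmatrix}\Id/\tau&-\Kd^\trans\\-\Kd&\Id/\sigma\end{smallmatrix}\right)$. It is equivalent to (ii), since $\Nd$ is the Schur complement of the block $\Id/\tau$. The conditions on $l$ and $r$ are the same, and a network with continuous activation functions depends continuously on its weights.
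\end{remark}

We begin with the perturbation argument. It concerns maps that are paracontracting in the sense of \cite{EKN}, and it is an elementary instance of the robustness principle of \cite{KL,KT}.

\begin{lemma}\label{lem}
Let $F$ be a continuous self-map of a finite-dimensional normed space. Suppose that its set of fixed points $\Fix F$ is non-empty and compact, and that
\begin{equation}\label{eq:para}
\|F(\VV)-\VV^*\|<\|\VV-\VV^*\|\qquad\text{for all }\VV\notin\Fix F,\ \VV^*\in\Fix F.
\end{equation}
For each $T$, let $\VV_0^T,\dots,\VV_T^T$ satisfy $\|\VV_{k+1}^T-F(\VV_k^T)\|\le\delta_T$ for $0\le k<T$. If the starting points $\VV_0^T$ are bounded and $\delta_T\to0$, then $\dist(\VV_T^T,\Fix F)\to0$.
\end{lemma}

\begin{proof}
Write $\rho:=\dist(\cdot,\Fix F)$. Let $\varepsilon>0$ and choose $R\ge\varepsilon$ with $\rho(\VV_0^T)\le R$ for all $T$. The continuous function
\[
\VV\mapsto\max\{\rho(\VV),\varepsilon\}-\rho(F(\VV))
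\]
is positive. Indeed, it equals $\varepsilon$ on $\Fix F$, and elsewhere \eqref{eq:para} with a nearest fixed point gives $\rho(F(\VV))<\rho(\VV)$. Let $2\delta>0$ be its minimum on the compact set $\{\rho\le R\}$. If $\delta_T\le\delta$ and $\rho(\VV_k^T)\le R$, then
\[
\rho(\VV_{k+1}^T)\le\rho(F(\VV_k^T))+\delta\le\max\{\rho(\VV_k^T),\varepsilon\}-\delta .
\]
For such $T$, induction gives $\rho(\VV_k^T)\le\max\{R-k\delta,\varepsilon\}$ for $0\le k\le T$. Hence $\rho(\VV_T^T)\le\varepsilon$ for all large $T$.
\end{proof}

To apply the lemma to PDHG, we equip $\cV$ with the inner product
\begin{equation}\label{eq:ip}
\langle(\XX,\YY),(\XX',\YY')\rangle_{\cV}:=\tfrac1\tau\langle\XX,\XX'\rangle+\langle\Nd\YY,\YY'\rangle .
\end{equation}

\begin{proposition}\label{prop}
Let $d(\cdot,\ZZ):Z\to\R$ be convex and $\sigma\tau\|\Kd\|^2<1$. If \eqref{eq:tv} has a unique solution $\XX^*$ for the parameter-map $\LL$, then $S^T(\XX_0,\ZZ,\LL_T)\to\XX^*$ for every $\XX_0\in X$ and every sequence of parameter-maps $\LL_T\to\LL$.
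\end{proposition}

\begin{proof}
By \eqref{eq:F} and \eqref{eq:prox}, a pair $(\XX,\YY)$ is fixed by $F_{\LL}$ exactly when $\Kd^\trans\YY=0$ and $\YY\in\partial f_{\LL}(\Kd\XX)$. So by \eqref{eq:opt},
\begin{equation}\label{eq:fix}
\Fix F_{\LL}=\{\XX^*\}\times\big(\partial f_{\LL}(\Kd\XX^*)\cap\ker\Kd^\trans\big),
\end{equation}
and this set is non-empty and compact.

Let $\VV^*=(\XX^*,\YY^*)$ be a fixed point, let $\VV=(\XX,\YY)\in\cV$ and put $\VV^+=(\XX^+,\YY^+):=F_{\LL}(\VV)$. Applying \eqref{eq:prox} to \eqref{eq:F} and substituting $\XX=\XX^++\tau\Kd^\trans\YY^+$, we find
\[
\YY^+\in\partial f_{\LL}\big(\Kd\XX^++\Nd(\YY-\YY^+)\big).
\]
Also $\YY^*\in\partial f_{\LL}(\Kd\XX^*)$ and $\Kd^\trans(\YY^+-\YY^*)=(\XX-\XX^+)/\tau$. Monotonicity of $\partial f_{\LL}$ thus gives
\[
0\le\big\langle\Kd(\XX^+-\XX^*)+\Nd(\YY-\YY^+),\,\YY^+-\YY^*\big\rangle=\langle\VV-\VV^+,\VV^+-\VV^*\rangle_{\cV}.
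\]
Therefore $\|\VV-\VV^*\|_{\cV}^2\ge\|\VV-\VV^+\|_{\cV}^2+\|\VV^+-\VV^*\|_{\cV}^2$, which implies \eqref{eq:para}.

Now let $\VV_k^T$ be the $k$-th iterate of $F_{\LL_T}$ starting from $(\XX_0,0)$. By Remark \ref{rem:clip}, the numbers $\delta_T:=\sup_{\VV}\|F_{\LL_T}(\VV)-F_{\LL}(\VV)\|_{\cV}$ tend to zero. Lemma \ref{lem} yields $\dist(\VV_T^T,\Fix F_{\LL})\to0$. By \eqref{eq:fix}, the first component of $\VV_T^T$, which is $S^T(\XX_0,\ZZ,\LL_T)$, tends to $\XX^*$.
\end{proof}

By Remark \ref{rem:compare}, the next two statements contain Theorem 7 and Corollary 8 of \cite{K}. The passage from \eqref{eq:diag} to $\Gamma$-convergence is the same as there.

\begin{theorem}\label{thm}
Under Assumption \ref{ass}, the energies $\cL^T$ $\Gamma$-converge to $\cL^*$ as $T\to\infty$. That is, for every $\Theta\in\R^\ell$:
\begin{enumerate}[label=(\roman*)]
\item every sequence $\Theta_T\to\Theta$ satisfies $\cL^*(\Theta)\le\liminf_T\cL^T(\Theta_T)$;
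\item some sequence $\Theta_T\to\Theta$ satisfies $\cL^T(\Theta_T)\to\cL^*(\Theta)$.
\end{enumerate}
In (ii) one can take the constant sequence.
\end{theorem}

\begin{proof}
If $\Theta_T\to\Theta$, then $\LL_{\Theta_T}^i\to\LL_\Theta^i$ for each $i$. By Proposition \ref{prop} and the continuity of $l$, each of the $M$ loss terms in $\cL^T(\Theta_T)$ converges to the corresponding finite term in $\cL^*(\Theta)$. Adding $r(\Theta_T)$ gives (i) by lower semicontinuity, and it gives (ii) when $\Theta_T=\Theta$ for all $T$.
\end{proof}

\begin{corollary}[Convergence of approximate minimizers]\label{cor}
Under Assumption \ref{ass}, suppose that $\cL^T(\Theta_T)\le\inf\cL^T+\epsilon_T$ with $\epsilon_T\to0$. Then every accumulation point $\Theta$ of $(\Theta_T)$ minimizes $\cL^*$, and $\cL^*(\Theta)=\limsup_T\cL^T(\Theta_T)$.
\end{corollary}

\begin{proof}
Keep a subsequence of $(\Theta_T)$ that converges to $\Theta$, replace the other terms by $\Theta$, and apply Theorem \ref{thm}(i). This gives the first inequality in
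\[
\cL^*(\Theta)\le\limsup_T\cL^T(\Theta_T)\le\lim_T\big(\cL^T(\Theta')+\epsilon_T\big)=\cL^*(\Theta'),\qquad\Theta'\in\R^\ell.
\]
So $\Theta$ is a minimizer, and the choice $\Theta'=\Theta$ gives the stated equality.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Non-Injective Operators and Non-Smooth Fidelity Terms}
Theorem \ref{thm} covers underdetermined problems and fidelity terms such as $\|\Ad\XX-\ZZ\|_1$, provided that the reconstructions are unique. This last condition cannot simply be removed.

Take $\Ad\XX=(x_1,x_3)$ on $\R^3$, the data $\ZZ=(-2,2)$ and, for $\Theta\in\R$, the objective
\[
\tfrac12\|\Ad\XX-\ZZ\|_2^2+|x_2-x_1|+e^{\Theta}|x_3-x_2| .
\]
Its minimizer is $(-1,1,1)$ for $\Theta>0$ and $(2-e^\Theta)(-1,-1,1)$ for $\Theta<0$. Whichever minimizer is selected at $\Theta=0$, it differs from one of the two one-sided limits. Let $\XX_{\mathrm{true}}$ be that limit, let $l$ be the squared error and let $r=0$. Then $\cL^*$ is not lower semicontinuous at $0$, whereas every $\Gamma$-limit is lower semicontinuous \cite[Proposition 6.8]{DM}.

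\subsection{Low-Dose Computerized Tomography}

\subsubsection{Problem Formulation}
Up to an additive constant, the CT model of \cite[Section 5.5]{K} is
\begin{equation}\label{eq:ct}
\min_{\XX\ge0}\;h(\XX)+\|\LL\nabla\XX\|_1,\qquad
h(\XX):=N_0\sum_{j=1}^m\Big(e^{-\mu(\Ad\XX)_j}+\mu e^{-\mu\ZZ_j}(\Ad\XX)_j\Big),
\end{equation}
with $\mu,N_0>0$. We write $h'$ for the gradient of $h$. The unrolled solver is the PD3O algorithm \cite{Yan}. It starts from $\bar\XX_0=\XX_0$ and $\QQ_0=0$, computes
\begin{align*}
\QQ_{k+1}&=\clip_{\LL}(\QQ_k+\sigma\nabla\bar\XX_k),&
\UU_{k+1}&=\XX_k-\tau h'(\XX_k)-\tau\nabla^\trans\QQ_{k+1},\\
\XX_{k+1}&=\ReLU(\UU_{k+1}),&
\bar\XX_{k+1}&=2\XX_{k+1}-\XX_k+\tau h'(\XX_k)-\tau h'(\XX_{k+1}),
\end{align*}
and returns $\bar\XX_T$. Here $\ReLU$ takes the positive part of each entry. Since $h$ is not strongly convex, consistency was left open in \cite{K}.

\subsubsection{Result}
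Lemma \ref{lem} reduces the question to a one-step inequality, which we derive along the lines of \cite{Yan}.

\begin{proposition}\label{prop:ct}
Let $\Ad$ be injective with non-negative entries, and suppose that $\tau\mu^2N_0\|\Ad\|^2\le2$ and $\sigma\tau\|\nabla\|^2<1$. Let $S^T$ be the output of PD3O and $S^*$ the solution of \eqref{eq:ct}. Then \eqref{eq:diag} holds. Under Assumption \ref{ass}(iii), so do the conclusions of Theorem \ref{thm} and Corollary \ref{cor}.
\end{proposition}

\begin{proof}
The function $h$ is strictly convex and coercive, so \eqref{eq:ct} has a unique solution $\XX^*$. Put $\varphi:=\|\LL\,\cdot\,\|_1$, and define $\Nd$ and \eqref{eq:ip} with $\nabla$ in place of $\Kd$. For $k\ge1$, the pairs $(\UU_k,\QQ_k)$ form an orbit of the continuous map $G_{\LL}:\VV=(\UU,\QQ)\mapsto\VV^+=(\UU^+,\QQ^+)$, where
\begin{align*}
\XX&=\ReLU(\UU),&\bar\XX&=2\XX-\UU-\tau h'(\XX)-\tau\nabla^\trans\QQ,\\
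\QQ^+&=\clip_{\LL}(\QQ+\sigma\nabla\bar\XX),&\UU^+&=\XX-\tau h'(\XX)-\tau\nabla^\trans\QQ^+ .
\end{align*}
By \eqref{eq:prox}, $\VV$ is a fixed point exactly when $\UU=\XX-\tau h'(\XX)-\tau\nabla^\trans\QQ$ and $\QQ\in\partial\varphi(\nabla\XX)$. Together with $\XX=\ReLU(\UU)$, these are the optimality conditions of \eqref{eq:ct}, by the sum and chain rules \cite[Theorems 23.8 and 23.9]{R}. Hence $\Fix G_{\LL}$ is non-empty and compact, and $\bar\XX=\XX=\XX^*$ on it.

Let $\VV^*=(\UU^*,\QQ^*)$ be a fixed point and let $\VV$ be arbitrary. Set $\hat\XX:=\XX-\XX^*$, $\WW:=\UU-\UU^+$ and $\BB:=\tau h'(\XX)-\tau h'(\XX^*)$. Then
\[
\QQ^+\in\partial\varphi\big(\nabla(\XX-\WW)+\Nd(\QQ-\QQ^+)\big),\qquad
\tau\nabla^\trans(\QQ^+-\QQ^*)=\hat\XX-\BB-(\UU^+-\UU^*).
\]
Monotonicity of $\partial\varphi$ gives
\begin{align*}
0&\le\langle\hat\XX-\WW,\,\hat\XX-\BB-(\UU^+-\UU^*)\rangle+\tau\langle\Nd(\QQ-\QQ^+),\QQ^+-\QQ^*\rangle\\
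&=\tau\langle\VV-\VV^+,\VV^+-\VV^*\rangle_{\cV}+\langle\WW-\hat\XX,\BB\rangle+\langle\hat\XX,\hat\XX-(\UU-\UU^*)\rangle .
\end{align*}
The last term is non-positive, because $\ReLU$ is non-decreasing and $1$-Lipschitz in each entry. Expanding the square, we obtain
\begin{equation}\label{eq:ctstep}
\begin{aligned}
&\tau\|\VV-\VV^*\|_{\cV}^2-\tau\|\VV^+-\VV^*\|_{\cV}^2\\
&\qquad\ge\|\WW-\BB\|_2^2+\tau\langle\Nd(\QQ-\QQ^+),\QQ-\QQ^+\rangle+\big(2\langle\hat\XX,\BB\rangle-\|\BB\|_2^2\big).
\end{aligned}
\end{equation}
Here $\BB=\tau\Ad^\trans\mathbf{g}$ with $\mathbf{g}:=\mu N_0(e^{-\mu\Ad\XX^*}-e^{-\mu\Ad\XX})$. We have $\Ad\XX,\Ad\XX^*\ge0$, and the derivative of $t\mapsto-\mu N_0e^{-\mu t}$ lies in $(0,\mu^2N_0)$ for $t>0$. If $\BB\ne0$, the mean value theorem therefore gives
\[
\|\BB\|_2^2\le\tau^2\|\Ad\|^2\|\mathbf{g}\|_2^2<\tau^2\|\Ad\|^2\mu^2N_0\langle\Ad\hat\XX,\mathbf{g}\rangle\le2\langle\hat\XX,\BB\rangle .
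\]
So the three terms on the right of \eqref{eq:ctstep} are non-negative, and they all vanish only if $\BB=\WW=0$ and $\QQ^+=\QQ$. This proves \eqref{eq:para} for $G_{\LL}$.

Let $\LL_T\to\LL$. As in Remark \ref{rem:clip}, $G_{\LL_T}\to G_{\LL}$ uniformly, and the first iterates $(\UU_1,\QQ_1)$ stay bounded. Lemma \ref{lem}, applied to the remaining $T-1$ steps, shows that the distance from $(\UU_T,\QQ_T)$ to $\Fix G_{\LL}$ tends to zero. The output $\bar\XX$ is a continuous function of $(\UU,\QQ)$ that equals $\XX^*$ on this compact set, so \eqref{eq:diag} follows. The proofs of Theorem \ref{thm} and Corollary \ref{cor} use only \eqref{eq:diag} and Assumption \ref{ass}(iii).
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the consistency theorem of \cite{K}, under weaker hypotheses, from one monotonicity inequality for the limiting problem and one compactness argument. The same reasoning applies to any solver whose step satisfies the hypotheses of Lemma \ref{lem} and changes uniformly little under small changes of the parameter-map.

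The argument has two limitations. The margin $\delta$ comes from compactness, so we do not recover the explicit rate and Lipschitz bounds of \cite[Proposition 6]{K}, which the theorem does not require. Also, our step size conditions are strict. For PDHG this is exactly the hypothesis of the original theorem, but for PD3O it leaves out the borderline choice $\sigma\tau\|\nabla\|^2=1$ listed in \cite[Algorithm 3]{K}.

\end{document}
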